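# All-Integer Pivots Polynomially Simulate Linear Programming and 0-1 Branch and Bound on Bounded-Variable Problems

Claude

*Autonomous unpublished manuscript*

The all-integer algorithms of Gomory, Young and Glover share one step: form a Gomory cut from a single row and pivot on an entry $+1$ or $-1$. We consider feasible pure integer programs in which every variable, slacks included, has an upper bound among the rows. Polynomially many such steps then yield a dual feasible tableau whose bound is at least as strong as the linear programming bound. No row is adjoined, combined or weakened, and all entries keep polynomial length. The pivots are chosen in polynomial time with the help of linear programming, and dual feasibility may be lost on the way.

Polynomially many of the same steps reach the bound of the first Chvátal closure and solve the weighted matching problem. They solve any 0-1 problem in a number of pivots polynomial in the input length and the size of a given branch and bound tree that branches on variables. If derived inequalities may be adjoined as rows, they simulate every Chvátal–Gomory derivation.

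Key Words: All-integer algorithm, branch and bound, Chvátal–Gomory cuts, integer programming, polynomial bounds.

## 1. Introduction

Glover's Pseudo Primal-Dual Algorithm [9] combines the all-integer pivots of Gomory [10] and Young [13]. Its main guarantee is that one major iteration advances the objective at least as far as one dual simplex pivot. This guarantee has two limits. The number of pivots in a major iteration is bounded only by a coefficient of the tableau, which can be exponential in the input length. Also, the comparison does not extend to whole runs, because after one step the two methods hold different tableaux.

The underlying question is whether the unit pivot is itself a handicap. An optimal linear programming basis may have a very large determinant. An all-integer tableau has determinant $\pm1$, draws on one row at a time, and gives up a nonbasic variable at every pivot. It is not evident that any choice of pivots can reach even the linear programming bound quickly.

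We show that the handicap is at most polynomial, for feasible problems with upper bounds on all variables and slacks. The only choices used are those of source row, divisor and pivot column. Theorem 3 states that a tableau of fixed size can follow, with polynomial overhead, any sequence of cuts in which each is derived from its predecessor and the original rows. Theorems 4 to 6 apply this to linear programming, the Chvátal closure, and 0-1 branch and bound.

The proof has three parts. A major iteration like Glover's is run against a moving objective. The upper bound on the source row is used to take many short steps at once. Finally, a potential function keeps the numbers short from one major iteration to the next.

The closest later results concern cuts that may combine many rows and need not be unit pivots. Cook, Coullard and Turán [5] and Dadush and Tiwari [6] convert enumeration into cutting plane proofs of infeasibility. Basu, Conforti, Di Summa and Jiang [1] simulate 0-1 branch and bound by disjunctive cuts. Galesi, Pudlák and Thapen [8] show that five stored inequalities suffice for 0-1 refutations, at exponential length. Chandrasekaran, Végh and Vempala [3] give a polynomial cutting plane algorithm for perfect matching. I know of no published polynomial simulation of this kind for all-integer pivots.

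The results describe what the pivots can accomplish. The rule is guided by linear programming multipliers or by a given derivation, and is not offered as a faster way to find them.

## 2. Description of the Problem

Let $\xi=(\xi_1,\dots,\xi_n)$ be the initial nonbasic variables. A *form* is an affine function of $\xi$ with integer coefficients and integer constant term. Given forms $x_0,\dots,x_m$, the problem is

$$\text{maximize } x_0\quad\text{subject to}\quad x_i\ge0\ \ (i=1,\dots,m),\qquad \xi\in\mathbb Z^n. \tag{1}$$

We call $x_1,\dots,x_m$ the *rows*. They are nonconstant and include $\xi_1,\dots,\xi_n$. Let $L$ be the binary length of the data, and $P$ the set of real points at which all rows are nonnegative. Two assumptions hold unless otherwise stated.

**(A)** Problem (1) has an integer solution.

**(B)** With each row $x$ there is a row $x'=u-x$, for some integer $u$. We call it the *complement* of $x$.

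Thus $P$ lies in a box $Q$ given by the bounds on the $\xi_j$. Any problem with such a box satisfies (B) once the implied upper bounds on its slacks are listed.

We use the standard facts of linear programming [12]. If a rational affine function has minimum $\varepsilon$ on a nonempty rational polytope, it equals $\varepsilon$ plus a nonnegative combination of at most $n$ of the defining forms. The multipliers have length polynomial in the lengths of the function and of those forms. For an explicitly given system, such multipliers and an optimal vertex can be found in polynomial time.

## 3. The All-Integer Pivot and Chvátal–Gomory Derivations

A *tableau* is a list of forms $t_1,\dots,t_n$ that are nonnegative at every integer solution and whose linear parts have determinant $\pm1$. Initially $t_j=\xi_j$. Every form has a unique expression

$$x=b_0+\sum_{j=1}^n b_jt_j,$$

and its *entries* $b_j$ are integers. In the notation of [9], $b_0=a_{i0}$ and $b_j=-a_{ij}$.

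For a row $x$ and a number $\lambda>0$, the Gomory all-integer cut is

$$s=\lfloor b_0/\lambda\rfloor+\sum_j\lceil b_j/\lambda\rceil t_j
=\frac x\lambda+\sum_j\eta_jt_j-\varphi, \tag{2}$$

where $\eta_j=\lceil b_j/\lambda\rceil-b_j/\lambda$ and $\varphi$ lie in $[0,1)$. At an integer solution $s$ is an integer greater than $-1$, hence nonnegative.

If $\lceil b_v/\lambda\rceil=\pm1$, replacing $t_v$ by $s$ gives a new tableau. We call this *the pivot* $(x,\lambda,v)$. It is the step used in [9], [10] and [13], and the only step used here. The source row need not be violated.

A tableau *displays* a form if all its entries, including the constant, are nonnegative. For an integer $z$, displaying $z-x_0$ means that the tableau is dual feasible with $a_{00}\le z$. A tableau is *optimal* if it is dual feasible and the point where all $t_j$ vanish lies in $P$.

A *chain* is a sequence of forms $f_0=0,f_1,\dots,f_K$ with

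$$f_k=y_{k0}f_{k-1}+\sum_{i=1}^m y_{ki}x_i-\varphi_k,\qquad y_{ki}\ge0\text{ rational},\quad \varphi_k<1. \tag{3}$$

If all earlier terms may appear on the right, the sequence is a *Chvátal–Gomory derivation* [4, 5]. Its *size* is the total binary length of its forms and multipliers. Every term is nonnegative at all integer solutions.

Write $\|f\|$ for the sum of the absolute values of the coefficients of $\xi_1,\dots,\xi_n$ in $f$. Let $R$ be the largest norm of a row, and put

$$\sigma=R+\sum_j\|t_j\|.$$

Logarithms are to base 2.

**LEMMA 1.** *In every row, $|b_j|\le\sigma^n$ for $j\ge1$. A pivot with $\lambda\ge1$ at most doubles $\sigma$. After $N$ such pivots from the initial tableau, all entries of $x_0,\dots,x_m$ have length polynomial in $N+L$.*

PROOF: By Cramer's rule, $|b_j|$ is the absolute determinant of the linear parts of $t_1,\dots,t_n$ with $x$ in place of $t_j$. This is at most the product of their norms. By (2), $\|s\|\le\sigma$, which gives the second statement. The same estimate holds with constant terms included in the norms and 1 added to $R$. So all coefficients of the $t_j$ have length $O(N+L)$, and Cramer's rule gives the last statement. ∎

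Every pivot below has $\lambda\ge1$.

## 4. The Moving Objective Algorithm

If the tableau displays $f=c_0+\sum_jc_jt_j$, define the *weight* of $f$ by

$$w(f)=\sum_{j\ge1}c_j\|t_j\|.$$

A *major iteration* starts from a displayed form $f$, a row $x$ and a positive integer $y$. It is to end with a tableau displaying $F=f+yx$. Fix $W=w(f)+y\|x\|$ at the start. Throughout the iteration we maintain an identity

$$F=c_0+\sum_{j\ge1}c_jt_j+yx,\qquad c_j\ge0\ (j\ge1),\quad y\ge0. \tag{4}$$

The numbers $c_j$ and $y$ vary and may be fractional, and $c_0$ may have either sign. The aim is to reach $y=0$ without increasing

$$\Phi=\sum_{j\ge1}c_j\|t_j\|+y\|x\|-2Wc_0. \tag{5}$$

Stage 2 works with a column $J$ such that $c_J=0$, and with the source row in the shape

$$x=b_0+\sum_{j\ne J}p_jt_j-\beta t_J,\qquad 0\le p_j<\beta. \tag{6}$$

For a positive integer $\kappa$, the cut from (6) with $\lambda=\beta/\kappa$ is

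$$s_\kappa=\frac\kappa\beta\,x+\sum_{j\ne J}\eta_j(\kappa)\,t_j-\varphi,\qquad
\eta_j(\kappa)=\Big\lceil\frac{\kappa p_j}\beta\Big\rceil-\frac{\kappa p_j}\beta . \tag{7}$$

An *exchange* of amount $\theta\ge0$ rewrites (4) by means of (7). It introduces the term $\theta s_\kappa$, lowers $y$ by $\theta\kappa/\beta$, lowers each $c_j$ ($j\ne 0,J$) by $\theta\eta_j(\kappa)$, and raises $c_0$ by $\theta\varphi$.

For a column $v$ with $p_v>0$, call $\kappa$ *admissible* if $\kappa p_v<\beta$ and the exchange of amount $c_v/\eta_v(\kappa)$ preserves the sign conditions in (4). That exchange removes $t_v$ from (4).

STAGE 1

1. Consider replacing $y$ by $y+\theta$ and $c_j$ by $c_j-\theta b_j$ for $j=0,\dots,n$. The values of $\theta$ that preserve the sign conditions form an interval. Make the replacement at an endpoint that minimizes $\Phi$. If now $y=0$, go to 5. Otherwise select $J\ge1$ with $c_J=0$ and $b_J\ne0$.

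STAGE 2

2. Put $\beta=|b_J|$ and make the pivot $(x',\beta,J)$. The row $x$ now has the shape (6).

3. If $\beta y\,\eta_j(1)\le c_j$ for all $j\ne 0,J$, make the exchange with $\kappa=1$ and $\theta=\beta y$. Then make the pivot $(x,\beta,J)$ and go to 5.

4. Otherwise select $v$ to minimize $c_j/\eta_j(1)$ over the columns with $p_j>0$. Find an admissible $\kappa$ such that $\kappa+1$ is not admissible. Make the corresponding exchange and the pivot $(x,\beta/\kappa,v)$. Return to 2.

STAGE 3

5. Apply Lemma 2 below with $S=\{j\ge1:c_j>0\}$ and $\mathcal B=\{\xi_1,\dots,\xi_n\}$.

The ratio tests, and the reduction of the source row modulo the pivot entry, follow [9]. The moving objective $F$, the use of the complement, the long step $\kappa$ and the function $\Phi$ are the additions.

### THEOREMS AND PROOFS

We first check that the instructions can be carried out.

In instruction 1 the interval contains 0 and is bounded below, and $\Phi$ is affine in $\theta$. If the interval is unbounded above, then $b_j\le0$ for all $j\ge1$. In that case $b_0\ge0$ by (A), so $\Phi$ increases with $\theta$. Hence $\Phi$ always attains its minimum over the interval at an endpoint. At an endpoint, either $y=0$ or some $c_J$ with $b_J\ne0$ is zero.

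In instruction 2 the cut has entry $\pm1$ in column $J$. Solving (2) for $x=u-x'$ gives (6), with $p_j$ the least nonnegative residue of $b_j$ modulo $\beta$. Identity (4) is unaffected, since $c_J=0$.

In instruction 3 the cut has entry $-1$ in column $J$, and the exchange makes $y=0$.

If instruction 4 is reached, the minimum ratio is less than $\beta y$, so $\kappa=1$ is admissible. The value $\lceil\beta/p_v\rceil$ is not. Bisection between an admissible and an inadmissible value finds the required $\kappa$, whether or not admissibility is monotone. The cut has entry $1$ in column $v$. After the pivot, $x$ has entry $p_v$ in column $v$, entry $-\bar\beta$ in column $J$, and entries $\tilde p_j$ in the other columns, where

$$\bar\beta=\beta-\kappa p_v\ge1,\qquad \tilde p_j=p_j-\lceil\kappa p_j/\beta\rceil\,p_v. \tag{8}$$

Thus $\beta$ decreases. If it reaches 1, all $p_j$ vanish and the test in instruction 3 succeeds.

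The first lemma supplies Stage 3. It is a triangularization in the manner of Kannan and Bachem [11], arranged so that each column operation is a cut.

**LEMMA 2.** *Let $S$ be a set of columns and $\mathcal B$ a set of rows whose linear parts span $\mathbb R^n$. In $O(n^2\log\sigma)$ pivots, none in a column of $S$, we can reach a tableau with*

$$\sigma_{\rm new}\le2^n\Big(R+\sum_{j\in S}\|t_j\|\Big).$$

*If the rows of $\mathcal B$ and the $t_j$ with $j\in S$ vanish at an integer point, then all the new $t_j$ vanish there.*

PROOF: Suppose a row $x$ has a nonzero entry $b$ in column $v$. The pivot $(x,|b|,v)$ reduces its other entries modulo $b$ into $(-|b|,0]$. The pivot $(x',|b|,v)$ reduces them into $[0,|b|)$. One of the two leaves any chosen second entry with absolute value at most $|b|/2$. By alternating between the two columns, we make one of these two entries zero and leave the other nonzero, in at most $1+\log|b|$ pivots. Call this a *Euclidean pass*.

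A *staircase* consists of columns $j_1,\dots,j_d$ outside $S$ and rows $r_1,\dots,r_d$ in $\mathcal B$, such that $r_a$ has a nonzero entry in column $j_a$ and zero entries in $j_{a+1},\dots,j_d$. We start with $d=0$ and add one column at a time, never changing the form $t_j$ of a column not yet added. The product of the $d$ diagonal entries is, up to sign, the determinant of $r_1,\dots,r_d$ and the unchanged $t_j$. Its absolute value is at most $\sigma^n$, with $\sigma$ the initial value.

To add a column, call it the spare. For $a=1,\dots,d$, make a Euclidean pass on $r_a$ using $j_a$ and the spare, starting with $j_a$. The column left with a nonzero entry becomes $j_a$, and the other becomes the spare.

This pass does not change the earlier rows, which are zero in both columns. It does not change the later columns, where the cuts have zero entries. At the end the spare is zero in $r_1,\dots,r_d$. Since $\mathcal B$ spans, some row of $\mathcal B$ is nonzero in the spare, and this extends the staircase. The cost is at most $n+n\log\sigma$ pivots.

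When the staircase contains every column outside $S$, pivot on $r_a$ in column $j_a$ for $a=1,\dots,d$ in turn. Take $\lambda$ equal to the absolute value of the diagonal entry. By (2), the new form is $r_a/\lambda-\varphi$ plus a combination, with coefficients in $[0,1)$, of the forms in $S$ and those already renewed. So $R$ plus the sum of the norms of these forms at most doubles each time.

At an integer point as in the statement, each new form has value $-\varphi$, by induction. This is an integer in $(-1,0]$, hence zero. ∎

We next count the pivots of Stage 2. A *round* is an execution of instruction 4 and the execution of instruction 2 that follows it.

**LEMMA 3.** *If a round uses column $v$ and $p_v<\bar\beta$, then the next round does not use $v$.*

PROOF: Unbarred symbols refer to the start of the first round. The entry in column $v$ is still $p_v$ at the start of the second. Suppose the second round also selects $v$, so that the value 1 is admissible there. Let $\bar s$ be the corresponding cut.

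Formula (7) for $\bar s$ gives $x$ the coefficient $1/\bar\beta$ and gives $s_\kappa$ the coefficient $1-p_v/\bar\beta$. Substituting (7) for $s_\kappa$ and using (8), we obtain

$$\bar s=\frac{\kappa+1}\beta\,x+\sum_{j\ne J}\zeta_jt_j+\text{constant},\qquad
\zeta_j\ge0,\qquad \zeta_v=1-\frac{(\kappa+1)p_v}\beta>0 .$$

Since $\bar s$ has integer entries, $(\kappa+1)p_j/\beta+\zeta_j$ is an integer. Hence $\zeta_j\ge\eta_j(\kappa+1)$, with equality for $j=v$.

By admissibility there is a $\theta\ge0$ such that $F-\theta\bar s$ is a constant plus a nonnegative combination of $x$ and the $t_j$ with $j\ne v,J$. The linear parts of $x$ and the $t_j$ with $j\ne J$ are independent. Comparison with (4) therefore gives

$$c_v=\theta\eta_v(\kappa+1),\qquad c_j\ge\theta\eta_j(\kappa+1),\qquad y\ge\theta(\kappa+1)/\beta .$$

So $\kappa+1$ was admissible in the first round, contrary to the choice of $\kappa$. ∎

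**THEOREM 1.** *If Stage 2 begins with $\beta=\beta_0$, it makes $O(n\log^2(2\beta_0))$ pivots.*

PROOF: Divide the rounds into epochs. An epoch that begins with $\beta=B$ lasts until $\beta\le3B/4$ or the stage ends. There are $O(\log(2\beta_0))$ epochs.

Call a round *short* if it leaves $\beta>3B/4$. All rounds of an epoch, except possibly the last, are short. The values $\kappa p_v$ of its short rounds sum to less than $B/4$. Over these rounds, therefore,

$$p_v<\bar\beta,\qquad p_v/\beta<\tfrac13,\qquad \sum p_v/\bar\beta<\tfrac13. \tag{9}$$

For $j\ne v,J$, equation (8) gives

$$\frac{\tilde p_j}{\bar\beta}=\frac{p_j}\beta-\eta_j(\kappa)\frac{p_v}{\bar\beta}. \tag{10}$$

In a short round, instruction 2 leaves $\tilde p_j$ unchanged if it is nonnegative. Otherwise it adds $\bar\beta$, and we say that column $j$ *wraps*.

By (9) and (10), a column that wraps has $p_j/\beta>2/3$ through all remaining short rounds of the epoch, and cannot be selected in them. A column with $p_j=0$ keeps that value. Call a column other than $J$ *live* if it is nonzero and has not wrapped in this epoch. A short round selects a live column $v$ and leaves $p_v$ unchanged. Every other live entry falls by at least $p_v$ or ceases to be live.

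Consider two consecutive short rounds, with columns $v$ and $v'$. By Lemma 3, $v'\ne v$. Let $q$ and $\bar q$ be the entries in column $v'$ before and after the first round, so that $\bar q\le q-p_v$. If $\bar q<p_v$, then $\bar q<q/2$. If $\bar q\ge p_v$, then column $v$ ceases to be live in the second round.

Live entries are positive integers less than $B$. So the first case occurs at most $n\log B$ times, and the second at most $n$ times. An epoch thus has $O(n\log(2B))$ rounds, of two pivots each. ∎

Theorem 1 alone does not permit repeated use. Lemma 1 would allow each major iteration to multiply the lengths of the entries. The next theorem excludes this.

**THEOREM 2.** *Let $G$ be the maximum of $F$ on $Q$. A major iteration ends with a tableau that displays $F$ and satisfies*

$$w(F)\le(1+2G)W,\qquad \sigma\le2^n\big(R+w(F)\big).$$

PROOF: Initially $c_0\ge0$, so $\Phi\le W$. Instruction 1 does not increase $\Phi$, and instruction 2 leaves it unchanged. An exchange with its pivot does not increase $\Phi$, because $\varphi\ge0$ and, by (7),

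$$\|s_\kappa\|\le\frac\kappa\beta\|x\|+\sum_{j\ne J}\eta_j(\kappa)\|t_j\|.$$

When $y=0$, the $c_j$ are the entries of the form $F$, and so are integers. Since $-2Wc_0\le\Phi\le W$, we have $c_0\ge-\tfrac12$ and hence $c_0\ge0$. Thus $F$ is displayed.

Evaluating (4) at an integer solution gives $c_0\le G$. Therefore $w(F)=\Phi+2Wc_0\le(1+2G)W$.

Stage 3 changes no $t_j$ with $c_j>0$, so it preserves both the display and the weight. Each such $c_j$ is at least 1, so $\sum_{j\in S}\|t_j\|\le w(F)$. Lemma 2 gives the bound on $\sigma$. ∎

**THEOREM 3.** *Assume* (A) *and* (B), *and let a chain of size $M$ be given. In time polynomial in $L+M$ one can find a sequence of pivots, all from rows of* (1), *whose tableaux display the terms of the chain in turn. The number of pivots and the lengths of all entries are polynomial in $L+M$.*

PROOF: The initial tableau displays $f_0=0$. Suppose $f_{k-1}$ is displayed, and let $D$ be the least common denominator of the multipliers in (3). Then $Dy_{k0}f_{k-1}$ is displayed. Add the nonzero terms $Dy_{ki}x_i$ by one major iteration each.

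The resulting tableau displays $D(f_k+\varphi_k)$. So $f_k$ has nonnegative entries in columns $1,\dots,n$, and its constant entry is an integer at least $-\varphi_k>-1$. Hence $f_k$ is displayed, and its weight is $1/D$ times that of $D(f_k+\varphi_k)$.

There are at most $mK$ major iterations. Each target $F$ is a partial sum of $D$ times (3). The numbers $G$, $Dy_{k0}$ and $Dy_{ki}\|x_i\|$ are therefore determined by the input and have polynomial length. By Theorem 2, each multiplication or major iteration adds at most a fixed polynomial in $L+M$ to $\log(1+w)$. So $\log(1+w)$ and $\log\sigma$ are polynomially bounded at the start of every major iteration.

By Lemma 1, $\beta_0\le\sigma^n$. Theorem 1 then bounds the length of Stage 2 by a polynomial. Lemma 1 shows that $\log\sigma$ is still polynomially bounded when Stage 3 begins, and Lemma 2 bounds the length of that stage. Thus the total number of pivots is polynomial. By Lemma 1, so is the length of every entry.

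In Stage 2 the coefficients of (4) are uniquely determined by $F$, $x$ and the tableau, so they too have polynomial length. Each ratio test and bisection therefore takes polynomial time. ∎

The next lemma turns an exact bound into an optimal tableau.

**LEMMA 4.** *Let $\xi^*$ be a given integer vertex of $P$, and suppose the tableau displays $x_0(\xi^*)-x_0$. Then $O(n^2\log\sigma)$ further pivots give an optimal tableau with solution $\xi^*$.*

PROOF: Write $x_0(\xi^*)-x_0=c_0+\sum c_jt_j$. At $\xi^*$ the terms on the right are nonnegative and sum to zero. So $t_j(\xi^*)=0$ whenever $c_j>0$. Apply Lemma 2 with these columns as $S$, and with the rows that vanish at $\xi^*$ as $\mathcal B$. The objective row is unchanged, and all $t_j$ now vanish at $\xi^*$. ∎

**THEOREM 4.** *Assume* (A) *and* (B), *and let $z_1$ be the maximum of $x_0$ on $P$. In polynomial time one can find pivots leading to a dual feasible tableau with $a_{00}\le\lfloor z_1\rfloor$. If all vertices of $P$ are integral, the final tableau can be made optimal.*

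PROOF: Linear programming gives $z_1-x_0=\sum y_ix_i$ with $y_i\ge0$. Thus $\lfloor z_1\rfloor-x_0$ is obtained by one step of a chain, and Theorem 3 applies. In the integral case, find an optimal vertex and use Lemma 4. ∎

A *rank-one cut* is a form $\sum y_ix_i-\varphi$ with $y_i\ge0$ and $\varphi<1$. The first Chvátal closure $P'$ is the set on which all rank-one cuts are nonnegative.

**THEOREM 5.** *Assume* (A) *and* (B), *and let $z_2$ be the maximum of $x_0$ on $P'$. There is a sequence of polynomially many pivots, with entries of polynomial length, leading to a dual feasible tableau with $a_{00}\le\lfloor z_2\rfloor$.*

*For the maximum weight matching problem, stated with only the degree constraints, nonnegativity and their complements, pivots leading to an optimal tableau can be found in polynomial time.*

PROOF: Removing the integer parts of the multipliers shows that $P'$ is defined by the rows and the rank-one cuts with $0\le y_i<1$ and $0\le\varphi<1$. These forms are finite in number and have polynomial length. Each exceeds $-1$ on $P$, and so has rational multipliers of polynomial length. By duality,

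$$D(z_2-x_0)=\sum_{l=1}^{n}N_lg_l,$$

where the $g_l$ are among these forms, and $D>0$ and $N_l\ge0$ are integers of polynomial length.

One step of (3) can take any $f$ to $2f$ or to $f+g_l$. Reading the binary digits of all the $N_l$ from the highest place down, we build the right side by polynomially many such steps. A last step with multiplier $1/D$ gives $\lfloor z_2\rfloor-x_0$. Now apply Theorem 3.

For matching, the inequality of an odd vertex set is a rank-one cut. Its multipliers are $\tfrac12$ on the degree constraints of the set and on the edge variables leaving it. Edmonds' algorithm [7] finds, in polynomial time, an optimal matching and dual multipliers on polynomially many of these inequalities and rows. The chain above can therefore be constructed, with this many terms in the sum. The matching is a 0-1 point and hence a vertex of $P$, so Lemma 4 applies. ∎

Now let $Q=[0,1]^n$, and let $z$ be the optimal value of (1). A *branch and bound tree* is a binary tree in which each internal node fixes a previously free variable to 0 in one child and to 1 in the other. The *region* of a leaf is the part of $P$ that satisfies the fixings on its path. We require $x_0<z+1$ on every leaf region. Empty regions are allowed.

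**THEOREM 6.** *Let a 0-1 problem satisfy* (A) *and* (B). *Given a branch and bound tree with $N$ nodes and an optimal solution, one can find pivots leading to an optimal tableau in time polynomial in $L+N$.*

PROOF: By Theorem 3 and Lemma 4, it suffices to construct in polynomial time a chain ending in $f=z-x_0$.

For a node, let $\ell$ be the sum of $\xi_j$ over the variables fixed to 0 and of $1-\xi_j$ over those fixed to 1.

*Claim. If a term $g$ of a chain is positive on every leaf region below a node, the chain can be continued from $g$ to $g+\ell-1$. At most two steps are needed per node of the subtree.*

At a leaf, $g+\ell$ is positive on the nonempty polytope $P\cap\{g\ge0\}$. Indeed, a zero would have $g=\ell=0$ and would lie in the leaf region. Duality gives

$$g+\ell-\varepsilon=y_0g+\sum y_ix_i$$

with $\varepsilon>0$ and nonnegative multipliers. So $g+\ell-1$ follows by (3) with $\varphi=1-\varepsilon$.

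At a node that branches on $\xi_j$, first pass to $2g$. The claim for the 0-child gives $2g+\ell+\xi_j-1$. This form equals $2g$ on the leaf regions below the 1-child, so the claim applies there as well and gives

$$(2g+\ell+\xi_j-1)+(\ell+1-\xi_j)-1=2g+2\ell-1 .$$

A step with multiplier $\tfrac12$ and $\varphi=\tfrac12$ gives $g+\ell-1$. This proves the claim.

The depth of the tree is at most $n$, so the coefficients met are only $O(n)$ bits longer than those of $g$. The multipliers are found by linear programming. At the root $\ell=0$. Thus one traversal takes $g$ to $g-1$, provided $g$ is positive on all leaf regions.

To close a large gap we scale the objective, an idea used for Chvátal rank bounds by Bockmayr, Eisenbrand, Hartmann and Schulz [2]. The bounds on the variables give a first term $f+H$, with $H\ge0$ an integer of polynomial length. Suppose $H\ge1$, and put $k=\lceil H/(2n)\rceil$. Choose $e=\sum e_j\xi_j$, with integers $0\le e_j<k$, so that $k$ divides the linear part of $f+e$. One step of (3) gives

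$$g=(f+e+h)/k,$$

where $h$ is the largest integer not exceeding $H$ for which this is a form.

On the leaf regions $f>-1$ and $e\ge0$. So $g$ is positive there while $h\ge1$, and a traversal lowers $h$ by $k$. After at most $2n$ traversals, $h\le0$. Multiplying by $k$, adding $\sum e_j(1-\xi_j)$ and taking $\varphi=h$ then gives $f+\sum e_j$, where

$$0\le\sum e_j\le n(k-1)<H/2 .$$

After at most $1+\log H$ repetitions the chain reaches $f$. ∎

Finally, suppose a displayed form may be adjoined as a new row, together with the complement supplied by its maximum on $Q$.

**COROLLARY.** *Assume* (A) *and* (B), *and allow rows to be adjoined in this way. Given a Chvátal–Gomory derivation of size $M$, pivots that display all its terms can be found in time polynomial in $L+M$. Conversely, a run with $N$ pivots and adjunctions yields a derivation with $O(N)$ terms.*

PROOF: Suppose the nonconstant terms before $f_k$ have been adjoined. Lemma 2 with $S$ empty brings $\sigma$ down to at most $2^nR$, where $R$ now covers the adjoined rows. In the enlarged problem $f_k$ is a chain of one step. The proof of Theorem 3 displays it with a number of pivots bounded by a fixed polynomial in $L+M$. Lemma 1 bounds the entries over the whole run.

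For the converse, (2) is a step of a derivation. So is the formation of a displayed form or of its complement. ∎

## 5. Example Problems and Comments

EXAMPLE PROBLEM 1: Maximize $x_0=-\xi_1-\xi_2$ subject to $\xi\ge0$,

$$x_1=-4+3\xi_1-2\xi_2\ge0,\qquad x_2=-11-4\xi_1+5\xi_2\ge0,$$

with all upper bounds equal to 20.

Since $9x_1+5x_2=7(-13-x_0)$, we add first $9x_1$ and then $5x_2$. The table omits Stage 3, and also two executions of instruction 2 that do not affect the outcome. Source rows are written in the variables current before the pivot.

| Source row | $\lambda$ | New nonbasic variable | $x_0$ after the pivot |
|---|---|---|---|
| $x_1'=24-3t_1+2t_2$ | $2$ | $t_2=12-\xi_1+\xi_2$ | $12-2t_1-t_2$ |
| $x_1=20+t_1-2t_2$ | $2$ | $t_1=-2+2\xi_1-\xi_2$ | $32-2t_1-3t_2$ |
| $x_1=10+t_1-t_2$ | $1$ | $t_2=x_1$ | $2-5t_1+3t_2$ |
| $x_2'=41-7t_1+6t_2$ | $7$ | $t_1=3+\xi_1-\xi_2$ | $-23+5t_1-2t_2$ |
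| $x_2=14-7t_1+t_2$ | $7/2$ | $t_2=\xi_1-6$ | $-15+t_1-2t_2$ |
| $x_2=10-5t_1+t_2$ | $5$ | $t_1=\xi_2-7$ | $-13-t_1-t_2$ |

The last tableau is optimal, with $\xi=(6,7)$. The fifth pivot is a long step, with $\kappa=2$. Three of the tableaux are dual infeasible, and no source row is violated when it is used.

EXAMPLE PROBLEM 2: This example shows that Theorem 4 fails if (B) is simply dropped. Let the rows be $\xi_1$, $\xi_2$ and $x=(1-D)\xi_1+D\xi_2$, with $D\ge2$, and maximize $-x$.

Put $r_i=(1-i,\,i)$ for $i=0,\dots,D$. Any form that is nonnegative at all integer solutions has its linear part in the cone spanned by $r_0$ and $r_D$. If that part is nonzero, its coordinates sum to at least 1.

The coordinates of each $r_i$ sum to exactly 1. So no $r_i$ is a combination of the two linear parts of a tableau with positive integer coefficients. Since these parts are a lattice basis, the cone they span lies between two consecutive $r_i$.

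Successive tableaux share a form, so they lie in the same or adjacent sectors. The initial tableau lies in the first sector, and a dual feasible tableau lies in the last. Every choice of pivots therefore needs at least $D-1$ steps, although $L=O(\log D)$.

EXAMPLE PROBLEM 3: Consider maximum cardinality matching on $d$ disjoint triangles, an example of the kind used in [1]. There are $3^d$ optimal solutions, of value $d$.

A leaf whose region contains one of them must fix a variable in at least $d-1$ triangles. Otherwise the value $\tfrac12$ on the edges of two untouched triangles gives objective value $d+1$. Such a leaf therefore contains at most $3\cdot2^{d-1}$ optimal solutions, and every tree has at least $(3/2)^{d-1}$ leaves.

By Theorem 5, polynomially many pivots suffice. So the simulation in Theorem 6 cannot be reversed.

Two questions are not settled here. One is whether Theorem 4 can be achieved with these pivots while keeping dual feasibility throughout. The other is whether a simple rule, using no linear programming multipliers, achieves a polynomial bound.
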